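\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{Subgroup Effects from Treated-Unit Microdata:\\ A Short Proof of What Is Identified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
This article gives a short proof of the main result of Bonander (2026). Under conditional relative parallel trends and overlap, microdata from a treated jurisdiction and one population-average effect identify standardized subgroup effects, but in general not subgroup-average effects. I obtain both conclusions from one equivalence: a subgroup's covariate-weighted effect is identified exactly when the weights are the covariate distribution of the whole target population. Necessity follows by comparing a policy that helps a specified covariate group with one that helps equally many people by lottery. The comparison treats binary, bounded, and unbounded outcomes at once and needs no perturbation argument. The accompanying results on recovering subgroup-average effects are also proved.
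\end{abstract}

\section{Introduction}

Evaluators often know much more about the residents of a jurisdiction that adopts a policy than about the residents of its comparison jurisdictions. The Massachusetts health reform, for instance, was tracked by a dedicated state survey \citep{long}. An aggregate method such as synthetic control \citep{abadie} can then supply the average effect of the policy, while the survey shows how outcomes moved in each population group. The question is which group-specific effects the two sources determine together.

When all groups are exposed, parallel untreated trends across groups identify differences between their effects \citep{shahn,shahnhatfield,xu}. When comparison microdata exist, the levels of these effects can be identified at a common covariate distribution \citep{bearth}. \citet{bonander} treats the intermediate case, in which the comparison yields only an average effect. His main result has two halves. Effects standardized to the population's covariate distribution are identified (his Proposition~2.2), and effects averaged over each group's own covariate distribution are generally not (his Proposition~2.3). His proof is the only one I know of. The first half is a brief cancellation. Most of the work is in the second half, which perturbs a model's counterfactual means and needs a further argument when outcomes are bounded.

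In this paper, I replace that argument with two explicit populations. In one, the policy helps exactly the people whose covariates lie in a set $A$. In the other, it helps the same share of people by lottery. The data cannot tell them apart. A subgroup's average effect is the subgroup's share in $A$ in the first population and the overall share in $A$ in the second, so identification forces these shares to agree. Comparing dependent and independent tables with the same margins is a familiar idea in ecological inference \citep[see][]{duncan,cross}. It is also well known that a linear functional of an unidentified function can be identified \citep[e.g.,][]{severini}. The framework, the identification formulas, and the use of a countable family of covariate sets are Bonander's. My contribution is the shorter argument and the equivalence it yields.

Section~\ref{sec:setup} states the results, and Section~\ref{sec:discussion} compares the two arguments. Appendix~\ref{app:proofs} contains all proofs.

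\section{Setup and identification}
\label{sec:setup}

\subsection{A two-group illustration}

Take two education groups of equal size. Young adults make up 20 percent of the first and 80 percent of the second. Everyone is insured both before and after a reform, and an aggregate comparison shows that half the population would have lost coverage without it.

One explanation is that the young would have lost coverage. The average effects in the two groups are then $0.2$ and $0.8$. Another is that a coin toss would have decided who lost coverage, in which case both are $0.5$. Each explanation fits the data, and in each the untreated change is the same across education groups at a given age. The subgroup-average effects are therefore not identified. Standardized to the population's age distribution, however, every effect equals $0.5$ under either explanation. The general proof is this example with ``young'' replaced by an arbitrary set.

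\subsection{Standardized and subgroup-average effects}

I follow the notation of \citet{bonander}. The treated jurisdiction is surveyed in period $0$, before the policy, and in period $1$, after it. The outcomes observed are $Y_0(0)$ and $Y_1(1)$, where the argument indicates exposure. Outcomes take values in a given set of real numbers with at least two elements. After a change of origin and scale, this set contains $0$ and $1$.

Subgroups are defined by $Z$ and covariates by $X$, neither of which is affected by the policy. Their joint distribution in period $t$ is $P_t^{X,Z}$. The target distribution is $F_{X,Z}^\star=P_1^{X,Z}$, with marginals $F_X^\star$ and $F_Z^\star$. With $\mu_t^a(z,x)=\E_t[Y_t(a)\mid Z=z,X=x]$, the conditional effect, the observed change, and the untreated change are
\[
\tau=\mu_1^1-\mu_1^0,\qquad
\Delta=\mu_1^1-\mu_0^0,\qquad
\Delta-\tau=\mu_1^0-\mu_0^0 .
\]

Let $G_z$ be the covariate distribution over which the researcher wishes to average in subgroup $z$. For any function $f(z,x)$, write
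\[
f^G(z)=\int f(z,x)\,dG_z(x),\qquad
\bar f=\int f(z,x)\,dF_{X,Z}^\star(x,z).
\]
The choice $G_z=F_X^\star$ gives the standardized effect $\tau^S(z)$. The choice $G_z=F_{X\mid Z=z}^\star$ gives the subgroup-average effect $\tau^J(z)$. The first assumption makes these averages well defined.

\begin{assumption}[Overlap]
\label{ass:overlap}
$G_z(dx)\,F_Z^\star(dz)\ll F_{X,Z}^\star\ll P_0^{X,Z}$.
\end{assumption}

For $\tau^S$, this is equivalent to Bonander's joint overlap and standardization overlap together. For $\tau^J$, the first relation is an equality and only joint overlap remains. The next two assumptions are also his.

\begin{assumption}[Conditional relative parallel trends]
\label{ass:trends}
There is a measurable function $m$ with $\Delta(z,x)-\tau(z,x)=m(x)$, $F_{X,Z}^\star$-almost everywhere.
\end{assumption}

\begin{assumption}[Aggregate identification]
\label{ass:aggregate}
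The population-average effect $\bar\tau$ is known from the aggregate comparison.
\end{assumption}

Fix the distributions $P_t^{X,Z}$ and the weights $G$. A \emph{population} specifies the distribution of potential outcomes given $(X,Z)$ in each period. Its \emph{data} are $\bar\tau$ and the joint distribution of $(X,Z)$ and the observed outcome in each period. The effect $\tau^G$ is \emph{identified on} a measurable set $B$ of subgroup values if any two populations that satisfy Assumption~\ref{ass:trends} and have the same data have the same $\tau^G(z)$ for almost every $z\in B$. Null sets of $z$ always refer to $F_Z^\star$.

\begin{proposition}[Identification of weighted subgroup effects]
\label{prop:main}
Under Assumptions~\ref{ass:overlap}--\ref{ass:aggregate}, $\tau^G$ is identified on $B$ if and only if $G_z=F_X^\star$ for almost every $z\in B$. In that case, for almost every $z\in B$,
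\begin{equation}
\tau^G(z)=\bar\tau+\Delta^G(z)-\bar\Delta .
\label{eq:main}
\end{equation}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

With $G_z=F_X^\star$, Proposition~\ref{prop:main} identifies $\tau^S$, which is Bonander's Proposition~2.2. His Proposition~2.1 is the case of constant $X$. With $G_z=F_{X\mid Z=z}^\star$, it shows that $\tau^J$ is not identified, even up to null sets, whenever $F_{X\mid Z=z}^\star\ne F_X^\star$ with positive probability. This is his Proposition~2.3, for every such target distribution and every outcome range. Taking $B=\{z\}$ gives the statement for a single subgroup of positive probability.

\subsection{Recovering subgroup-average effects}

Bonander gives two ways to identify $\tau^J$ from additional information. Each determines $\tau(z,x)$ itself, after which $\tau^J(z)$ is its average over $F_{X\mid Z=z}^\star$. In this subsection, Assumption~\ref{ass:overlap} refers to those weights.

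\medskip
\noindent\emph{Covariate-specific aggregate effects.} Suppose that $X$ takes finitely many values in the target population, and write $\bar f_x=\int f(z,x)\,dF_{Z\mid X=x}^\star(z)$. The following is his Proposition~2.4.

\begin{proposition}[Identification from category effects]
\label{prop:categories}
Let Assumptions~\ref{ass:overlap} and~\ref{ass:trends} hold, and let $\bar\tau_x$ be known for every category of positive probability. Then $\tau$ and $\tau^J$ are identified, with
\[
\tau(z,x)=\bar\tau_x+\Delta(z,x)-\bar\Delta_x
\qquad F_{X,Z}^\star\text{-almost everywhere}.
\]
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par

\medskip
\noindent\emph{Pretreatment trends.} Suppose instead that there is an earlier untreated survey in period $-1$, with $F_{X,Z}^\star\ll P_{-1}^{X,Z}$. It reveals the pretreatment change $d=\mu_0^0-\mu_{-1}^0$. The next assumption carries this change forward up to a common shift, as in sequential difference-in-differences \citep{egami}.

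\begin{assumption}[Stable trend differences]
\label{ass:stable}
The function $\mu_1^0-\mu_0^0-d$ is constant $F_{X,Z}^\star$-almost everywhere.
\end{assumption}

\begin{proposition}[Identification from pretreatment changes]
\label{prop:pretrend}
Under Assumptions~\ref{ass:overlap}, \ref{ass:aggregate}, and~\ref{ass:stable}, $\tau$ and $\tau^J$ are identified, with
\[
\tau(z,x)=\bar\tau+\Delta(z,x)-\bar\Delta-\{d(z,x)-\bar d\}
\qquad F_{X,Z}^\star\text{-almost everywhere}.
\]
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:proofs}.\par\smallskip

Proposition~\ref{prop:pretrend} contains both of Bonander's pretreatment results. With constant $X$, Assumption~\ref{ass:stable} is his stability condition for subgroup trends and $d-\bar d$ is his $r_0(z)$, which gives his Proposition~2.5. His Proposition~2.6 assumes $d=m_0(x)$ and $\mu_1^0-\mu_0^0=m_0(x)+c$. Assumption~\ref{ass:stable} then holds, $d-\bar d$ is his $q_0(x)$, and averaging over $F_{X\mid Z=z}^\star$ gives his formula.

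\section{Discussion}
\label{sec:discussion}

The identification formulas already had short proofs, which I have only consolidated. The simplification lies in the nonidentification result. The original proof builds a centered perturbation and checks that the resulting family of models preserves the assumptions and the average effect. For bounded outcomes, it then takes a base model whose counterfactual means stay uniformly away from the bounds, restricts the size of the perturbation, and realizes the perturbed means by outcome distributions. Here the two populations are written down directly and use only the values $0$ and $1$, so none of these steps arises. The proofs share one countability step, which cannot be dispensed with, as Appendix~\ref{app:proofs} explains.

Using two particular populations loses nothing, because the model is linear. Their conditional effects differ by $\ind\{x\in A\}-F_X^\star(A)$, a function of $x$ with mean zero. Subtracting $\varepsilon$ times this function from $\mu_1^0$ in any other population, as far as the outcome range permits, preserves the data and Assumption~\ref{ass:trends} and moves $\tau^G(z)$ by $\varepsilon\{G_z(A)-F_X^\star(A)\}$. This recovers Bonander's perturbation.

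The proof also gives two further conclusions. First, the target population's covariate distribution is the only standard that works. Effect levels standardized to a different national or pretreatment distribution are not identified from these data. Second, the two populations have the same joint distribution of $(Y_1(0),Y_1(1))$. Subgroup-average effects therefore remain unidentified even if the aggregate comparison supplies the whole counterfactual outcome distribution, as distributional synthetic controls aim to do \citep{gunsilius}.

\appendix
\section{Proofs}
\label{app:proofs}

\noindent\emph{Technical conventions.} As in \citet{bonander}, $X$ and $Z$ lie in standard Borel spaces, conditional distributions are regular, and the integrals that appear are finite. The weights $G$ form a probability kernel. By Assumption~\ref{ass:overlap}, an equality that holds $F_{X,Z}^\star$-almost everywhere holds $G_z$-almost everywhere for almost every $z$. By the same assumption, the surveys determine $\Delta$ up to an $F_{X,Z}^\star$-null set. They therefore determine $\bar\Delta$ and, for almost every $z$, $\Delta^G(z)$.

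\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Sufficiency.} Average $\Delta-\tau=m$ over $G_z$ and over $F_{X,Z}^\star$. For almost every $z$ with $G_z=F_X^\star$,
\[
\Delta^G(z)-\tau^G(z)=\int m\,dF_X^\star=\bar\Delta-\bar\tau .
\]
This is \eqref{eq:main}, whose right side is determined by the data.

\emph{Necessity.} Fix a measurable set $A$ of covariate values and put $p=F_X^\star(A)$. Consider two populations in which $Y_0(0)=Y_1(1)=1$ and $Y_1(0)\in\{0,1\}$. In the first, $Y_1(0)=0$ exactly when $X\in A$. In the second, $Y_1(0)=0$ with probability $p$, independently of $(X,Z)$. Their conditional effects are $\ind\{x\in A\}$ and $p$. Neither depends on $z$, and $\Delta=0$, so both populations satisfy Assumption~\ref{ass:trends}. Both have $\bar\tau=p$, so their data coincide. Their weighted effects $\tau^G(z)$ are $G_z(A)$ and $p$. Identification on $B$ therefore requires
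\begin{equation}
G_z(A)=F_X^\star(A)\qquad\text{for almost every }z\in B.
\label{eq:shares}
\end{equation}
Let $A$ range over the finite intersections of sets in a countable base of the covariate space. There are countably many, so \eqref{eq:shares} holds for all of them outside one null set. Probability measures that agree on a generating class closed under finite intersections are equal \citep[Theorem~3.3]{billingsley}. Hence $G_z=F_X^\star$ for almost every $z\in B$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:categories}]
Within category $x$, the function $\Delta-\tau$ is almost everywhere constant, so it equals its category mean $\bar\Delta_x-\bar\tau_x$. The surveys determine $\Delta$ and $\bar\Delta_x$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pretrend}]
The function $\Delta-\tau-d$ is almost everywhere constant, so it equals its mean $\bar\Delta-\bar\tau-\bar d$. The surveys determine $\Delta$, $d$, and their means.
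\end{proof}

\noindent\emph{The role of countability.} Proposition~\ref{prop:main} is false for general measurable spaces. In both periods, let $Z$ be uniform on $[0,1]$ and let $X=Z$, with only countable sets and their complements measurable in the space of $X$. The point mass $G_z$ at $z$ is a conditional distribution of $X$ given $Z=z$, and it never equals $F_X^\star$. Yet every measurable $m$ is constant outside a countable set, so \eqref{eq:main} holds for almost every $z$. Any proof must therefore use some restriction on the covariate space.

\end{document}
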